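# Infeasible local minimizers of DC penalized moment relaxations of binary polynomial programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unconstrained binary polynomial program (UBPP) of degree $2d$ is a rank-one constrained SDP over the moment matrices of order $d$, and "trace minus spectral norm" is a global exact penalty for it. We ask whether this DC penalty can have infeasible local minimizers. For $d=1$ it has none. We prove that for every $d\ge2$, in suitable dimensions, it has strict local minimizers of rank greater than one. The penalized problem then has infeasible local minimizers for every continuous objective and every sufficiently large penalty factor. For $d=2$ we give an explicit example in 64 variables, which also traps the Frobenius and log-det penalties. For $d\ge3$ the largest eigenvalue of the examples carries a fraction $1-O(1/N)$ of the trace. At each order $d\ge2$ we obtain UBPPs on which the DC relaxation approach never approaches feasibility, however the penalty factor is increased.

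**Keywords** UBPP · DC exact penalty · Lasserre relaxation · spurious local minimizer · error bound

**Mathematics Subject Classification** 90C22 · 90C26 · 90C27

## 1 Introduction

We consider the unconstrained binary polynomial program
$$\max_{x\in\{-1,1\}^N}\vartheta(x),\tag{1}$$
where $\vartheta$ has degree at most $2d$. This model covers the max-cut problem when $d=1$, and weighted satisfiability problems with longer clauses when $d$ is larger.

Let $v_d(x)\in\mathbb R^p$ list the monomials $x_S=\prod_{i\in S}x_i$ with $|S|\le d$. The moment relaxation of order $d$ [10] has the feasible set
$$\Omega_d:=\{X\in\mathbb S^p_+\mid X_{S,S}=1,\ X_{S,T}\text{ depends only on }S\triangle T\}.\tag{2}$$
Its rank-one members form the set $\mathcal F:=\{v_d(x)v_d(x)^{\mathbb T}\mid x\in\{-1,1\}^N\}$. Let $f$ be any function with $f(v_d(x)v_d(x)^{\mathbb T})=-\vartheta(x)$, and let $\|X\|$ be the spectral norm. Then (1) is equivalent to the difference of convex (DC) constrained problem
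$$\min_{X\in\Omega_d}\{f(X)\ \text{ s.t. }\ \pi(X)=0\},\qquad \pi(X):=\langle I,X\rangle-\|X\|,\tag{3}$$
whose penalty problem is
$$\min_{X\in\Omega_d}\{f(X)+\rho\,\pi(X)\}.\tag{4}$$

Building on the exact penalty theory of Bi and Pan [2], Qian and Pan [13] solve UBPPs by computing stationary points of such penalty problems, or of their factorizations, for increasing $\rho$. Jiang et al. [9] use the same penalty for quadratic assignment. In [13] the monomial lift is the general way to obtain a linear $f$, and the model is written with the diagonal constraint alone. For $d\ge2$ that constraint admits rank-one matrices outside $\mathcal F$, so we keep the moment equations in (2).

These methods are local, whereas exactness concerns global minimizers. For large $\rho$, problem (4) is, after scaling, a small perturbation of minimizing $\pi$. This leads to our question.

*Does $\pi$ have a local minimizer on $\Omega_d$ outside $\mathcal F$?*

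The known results on the elliptope $\Omega_1$ are favourable. All its vertices have rank one by a theorem of Laurent and Poljak [11], which de Carli Silva and Tunçel [4] extended to the lifted theta body and related sets. Felzenszwalb et al. [6] showed that these vertices are the only attractive fixed points of iterated linear optimization, which is the DC algorithm for $-\|X\|_F^2$. Bandeira and Kunisky [1] proved that passing to order two removes every extreme point of the elliptope of rank greater than one. Moreover, the answer to our question is no when $d=1$ and when the relaxation is exact (Proposition 1).

We show that the answer is yes at every order $d\ge2$.

- For $d=2$ and every $N\ge64$ with $13\mid N+1$, there is a sharp local minimizer of rank 40. The same matrix works for a whole class of concave orthogonally invariant penalties (Theorem 1).
- For every $d\ge3$ and all large $N$, there is a strict local minimizer outside $\mathcal F$ with $\|X\|/p=1-O(1/N)$ (Theorem 2).
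- In these dimensions, (4) has infeasible local minimizers for every continuous $f$ and all large $\rho$. For suitable $\vartheta$, the continuation method stalls for every schedule of $\rho$ (Corollary 1).

Our constructions start from known sum-of-squares lower bounds. We use the parity pseudo-expectations of Grigoriev [7] and Schoenebeck [15], and the pseudo-expectation for perfect matchings on an odd number of vertices, whose exact degree was found by Potechin [12]. Tight frames were used to study order two in [1]. Such results produce points of $\Omega_d$ outside $\operatorname{conv}\mathcal F$, but do not control $\pi$ near them. We encode the two systems in tight frames and prove error bounds at the critical degree, which show that a first-order loss in the largest eigenvalue dominates its second-order gain. To our knowledge, no infeasible local minimizer of $\pi$ on $\Omega_d$ was previously known.

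## 2 Notation and preliminaries

Let $\mathcal R_j$ be the space of functions of degree at most $j$ on the cube, and let $|\cdot|$ denote the Euclidean norm of a vector. A *pseudo-expectation of order $d$* is a linear functional $L$ on $\mathcal R_{2d}$ with $L(1)=1$ and $\|h\|_L^2:=L(h^2)\ge0$ for all $h\in\mathcal R_d$. The members of $\Omega_d$ are exactly the Gram matrices $X(L):=[L(x_Sx_T)]$. The nonzero eigenvalues of $X(L)$ are those of the quadratic form $u\mapsto\sum_S L(ux_S)^2$ with respect to $\|\cdot\|_L$. In particular,
$$\|X(L)\|=\max_{\|u\|_L=1}\ \sum_{|S|\le d}L(ux_S)^2.\tag{5}$$

A point $X_*$ is a *sharp* local minimizer of $\Psi$ on $\Omega_d$ if $\Psi(X)\ge\Psi(X_*)+c\|X-X_*\|_F$ for some $c>0$ and all nearby $X\in\Omega_d$. A *vertex* of a convex set is a point with a full-dimensional normal cone.

Constants in $O(\cdot)$ may depend on the polynomials involved, but never on $L$. Each construction has a residual $\delta=\delta(L)\ge0$, and we call $h$ *negligible* if $L(h)=O(\delta^2)$. The negligible functions form a linear space.

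**Lemma 1.** (i) *Let $a,b\le d$, $g\in\mathcal R_a$, $g'\in\mathcal R_b$ and $h\in\mathcal R_{2d-a-b}$. Then $L(gg'h)=O(\|g\|_L\|g'\|_L)$.*

(ii) *If $\zeta\in\{-1,1\}$, $\ell\in\mathbb R$ and $g=\zeta-\ell$, then*
$$1-\ell^2=g(\zeta+\ell),\qquad \zeta=\tfrac12(3\ell-\ell^3)+\tfrac12g^2(3\zeta-g).\tag{6}$$

*Proof.* Split each monomial of $h$ as $x_Sx_T$ with $|S|\le d-a$ and $|T|\le d-b$. Then (i) follows from the Cauchy–Schwarz inequality and $\|x_Sg\|_L=\|g\|_L$. Part (ii) follows by expansion. ∎

## 3 Global exactness and the favourable cases

Let $f$ be Lipschitz on $\Omega_d$ with constant $\alpha_f$, and put $\phi(X(L)):=\sum_i(1-|L(x_i)|)$. Part (i) below is the moment analogue of the exact penalty in [2]. Part (ii) follows the classical concave penalization of binary variables [14].

**Proposition 1.** (i) *If $\rho>2dpN\alpha_f$, then (3) and (4) have the same global minimizers.*

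(ii) *If $\rho>2dp\,\alpha_f$, then every local minimizer of $f+\rho\phi$ on $\Omega_d$ lies in $\mathcal F$.*

(iii) *If $d=1$ or $\Omega_d=\operatorname{conv}\mathcal F$, then every local minimizer of $\pi$ on $\Omega_d$ lies in $\mathcal F$.*

*Proof.* **(i)** Let $X=X(L)$. After changing signs of variables, assume $L(x_i)\ge0$ for all $i$, and let $Y\in\mathcal F$ be the all-ones matrix. Passing from $S$ to $T$ through $S\cap T$, one index at a time, gives $\|x_S-x_T\|_L\le\sum_{i\in S\triangle T}\|1-x_i\|_L$. Hence $1-X_{S,T}\le2d\,\phi(X)$.

The number $1-L(x_i)$ is the smaller eigenvalue of a $2\times2$ principal submatrix of $X$, so it is at most $\lambda_2(X)\le\pi(X)$. Thus
$$\|X-Y\|_F\le2dp\,\phi(X)\le2dpN\,\pi(X).$$
It follows that $f(X)+\rho\pi(X)>f(Y)$ unless $X=Y$.

**(ii)** With the same $Y$, put $X_t=(1-t)X+tY$. Then $\phi(X_t)=(1-t)\phi(X)$, while $f(X_t)\le f(X)+2dp\,\alpha_f t\,\phi(X)$. A local minimizer therefore has $\phi(X)=0$, so $X=Y$.

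**(iii)** Let $z$ be a unit leading eigenvector of a local minimizer $X$. In both cases there is $Y\in\mathcal F$ with $z^{\mathbb T}Yz\ge z^{\mathbb T}Xz$. For $d=1$, take $Y=ss^{\mathbb T}$ with $s$ a sign vector of $z$. Then $\|X_t\|\ge z^{\mathbb T}X_tz\ge\|X\|$, and equality holds for small $t>0$. This forces $Yz=\|X\|z$, so $\|X\|=p$. ∎

## 4 Infeasible local minimizers at order two

Fix an integer $r\ge5$ and let $n=N+1=13r$. We add a variable $x_0$ and identify $\mathcal R_2$ and $\mathcal R_4$ with the even functions of the same degrees on $\{-1,1\}^n$. Extending $L$ by zero on odd functions gives a pseudo-expectation of order two on this cube. In this section $\mathcal R_j$ refers to the larger cube. The rows of $X(L)$ are now indexed by $1$ and by $x_ix_j$ with $i<j$.

Take the projective plane of order three, with points $\mathbb Z_{13}$ and lines $\{0,1,3,9\}+j$. For each line $B$, choose one vector from each antipodal pair in $\{s\in\{-1,1\}^B\mid\prod_b s_b=1\}$. These four vectors are orthogonal. Let the rows of $V\in\mathbb R^{n\times13}$ be the 52 vectors $s/2$, padded with zeros, together with $r-4$ copies of each coordinate vector. Then $V^{\mathbb T}V=rI$.

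Let $z_a$ be the variable attached to the first copy of the $a$th coordinate vector, and define
$$\Pi:=VV^{\mathbb T}/r,\qquad \Lambda:=|x-\Pi x|^2,\qquad\delta^2:=L(\Lambda),\qquad g:=x-Vz.$$
Each linear form $g_i$ vanishes on the range of $V$, so $\|g_i\|_L=O(\delta)$.

For each of the 39 splittings of a line into two pairs $\{a,b\}$ and $\{a',b'\}$, put $\kappa_{ab}=\kappa_{a'b'}:=z_az_b+z_{a'}z_{b'}$. If $s$ belongs to the line $B$, then $\ell_s:=s^{\mathbb T}z/2$ satisfies
$$\ell_s^2-1=\tfrac12\sum_{\text{splittings of }B}s_as_b\,\kappa_{ab}.\tag{7}$$
The three coefficient vectors $(s_as_b)_s$ are orthogonal. Hence each $\kappa_{ab}$ is in turn a linear combination of the functions $\ell_s^2-1$.

For $|W|\le4$, set $L_*(z_W)=1$ if $W=\emptyset$, $L_*(z_W)=-1$ if $W$ is a line, and $L_*(z_W)=0$ otherwise. For $h=h_0+\sum h_{ab}z_az_b$ we have
$$L_*(h^2)=h_0^2+\sum_{\text{splittings}}(h_{ab}-h_{a'b'})^2\ge0.$$
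Each $\kappa_{ab}$ has norm zero. By (7), the substitution $x=Vz$ therefore extends $L_*$ to a pseudo-expectation in $x$. Put $X_*:=X(L_*)$.

**Proposition 2.** *On $\Omega_2$ we have*
$$\|X(L)-X_*\|_F=O(L(\Lambda)).\tag{8}$$

*Proof.* Let $\mathcal J_j:=\sum_i g_i\mathcal R_{j-1}$. By (6) and (7), every $\kappa_{ab}$ lies in $\mathcal J_2$.

For $T=\{0,1,8\}$ we have $z_8\kappa_{01}=z_T+z_{T+8}$. The alternating sum of the 13 translates of this identity by $0,8,16,\dots$ expresses $2z_T$ through the $\kappa_{ab}$ with linear multipliers. Collineations permute the $\kappa_{ab}$ and are transitive on noncollinear triples. Hence $z_T\in\mathcal J_3$ for every noncollinear triple $T$. For a collinear triple, $z_az_bz_{a'}+z_{b'}=z_{a'}\kappa_{ab}$. Thus every odd function in $\mathcal R_3$ equals a linear form in $z$ modulo $\mathcal J_3$.

If $|W|\in\{2,4\}$ and $W$ is not a line, then $z_W=z_az_T$ for some point $a$ and noncollinear triple $T$. For a line $B$, we have $1+z_B=z_az_b\kappa_{ab}$. Consequently, every even $h\in\mathcal R_4$ satisfies $h-L_*(h)=\sum_i g_ih_i$ with odd $h_i\in\mathcal R_3$. Since $g_i\mathcal J_3$ is negligible by Lemma 1, it suffices to prove that every $g_iz_a$ is negligible.

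If $x_i$ is a copy of some $z_b$, then $g_iz_a=\frac12g_i^2x_iz_a$ is negligible. It remains to treat $g_s=x_s-\ell_s$, where $s$ belongs to a line $B$.

Suppose first that $a\in B$. For distinct $a,b,c\in B$,
$$\kappa_{ab}\kappa_{ac}=2\kappa_{bc},\qquad\kappa_{ab}^2=2(1+z_B).$$
So the three functions $\kappa$ of $B$ and the function $1+z_B$ are negligible. They span the even multiples of $1+z_B$ in the variables $(z_b)_{b\in B}$. By (7), $z_a\ell_s(1-\ell_s^2)$ is such a multiple. By (6), $2g_s=\ell_s(1-\ell_s^2)+g_s^2(3x_s-g_s)$, so $g_sz_a$ is negligible.

Suppose next that $a\notin B$. For $b\in B$ put $\widehat g_b:=\sum_s s_bg_s$, where $s$ runs over the four vectors of $B$. From $\sum_s\ell_s^2=4=\sum_sx_s^2$ we obtain
$$\sum_{b\in B}z_b\widehat g_b=-\sum_sg_s^2.$$
Multiply by $z_cz_a$ with $c\in B$. The terms with $b\ne c$ are negligible, because $\{a,b,c\}$ is noncollinear. Hence $\widehat g_cz_a$ is negligible. Each $g_s$ is a linear combination of the $\widehat g_c$, which completes the proof. ∎

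**Theorem 1.** *The matrix $X_*\in\Omega_2$ has rank 40 and is a sharp local minimizer of $\pi$ on $\Omega_2$.*

*More generally, let $\Psi$ be concave on an open convex set containing $\mathbb S^p_+$ and invariant under orthogonal conjugation. If $\Psi$ is differentiable at $X_*$ and $\nabla\Psi(X_*)$ is not a multiple of $I$, then $X_*$ is a sharp local minimizer of $\Psi$ on $\Omega_2$.*

*Proof.* We first compute the spectrum of $X_*$. The constant $1$, together with one monomial $z_az_b$ from each splitting, is an orthonormal basis of the even quadratics under $L_*$. For an even $u$ of unit norm, put $\alpha=L_*(u)$ and $Z=L_*(uzz^{\mathbb T})$. Then $\|Z\|_F^2=13\alpha^2+4(1-\alpha^2)$ and $L_*(uxx^{\mathbb T})=VZV^{\mathbb T}$. The quadratic form in (5) therefore equals
$$\alpha^2+\tfrac12\big(r^2\|Z\|_F^2-n\alpha^2\big)=\lambda\alpha^2+2r^2(1-\alpha^2),\qquad\lambda:=1+\tfrac{13}2r(r-1).$$
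So the eigenvalues of $X_*$ are $\lambda>2r^2>0$, where $\lambda$ is simple and $2r^2$ has multiplicity 39. Let $P_1,P_2,P_3$ be the projectors onto the three eigenspaces.

The leading eigenvector is $(L_*(x_S))_S$, of squared length $\lambda$. It is the coefficient vector of
$$q=1+\tfrac12\big(|V^{\mathbb T}x|^2-n\big)=\lambda-\tfrac r2\Lambda.$$
Since $\Lambda(n-\Lambda)=|x-\Pi x|^2|\Pi x|^2$ is a sum of squares of quadratics, $L(\Lambda^2)\le n\delta^2$. For $X=X(L)$ this gives
$$\langle P_1,X_*-X\rangle=\frac{\lambda^2-L(q^2)}{\lambda}\ge\frac r\lambda\Big(\lambda-\frac{13r^2}4\Big)\delta^2,\tag{9}$$
and the coefficient of $\delta^2$ is positive. The coefficient vectors of $x_0(x-\Pi x)_i$ lie in $\ker X_*$, so we also have $\langle P_3,X\rangle\ge c\,\delta^2$ for some $c>0$.

The gradient $G=\nabla\Psi(X_*)$ commutes with every orthogonal matrix that commutes with $X_*$. Hence $G=\tau_1P_1+\tau_2P_2+\tau_3P_3$. Concavity and invariance give $\langle G,QX_*Q^{\mathbb T}-X_*\rangle\ge0$ for orthogonal $Q$. Letting $Q$ exchange two eigenvectors yields $\tau_1\le\tau_2\le\tau_3$, and $\tau_1<\tau_3$ by assumption. Since the trace is constant on $\Omega_2$,
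$$\langle G,X-X_*\rangle=(\tau_2-\tau_1)\langle P_1,X_*-X\rangle+(\tau_3-\tau_2)\langle P_3,X\rangle.$$
By the two estimates above and (8), this is at least $c'\|X-X_*\|_F$ for some $c'>0$. The conclusion follows from differentiability. It applies to $\pi$ because $\lambda$ is simple. ∎

**Remark 1.** **(a)** For $r=5$ we have $N=64$ and $p=2081$. The nonzero eigenvalues of $X_*$ are 131, once, and 50, repeated 39 times.

**(b)** Theorem 1 covers the penalty $p^2-\|X\|_F^2$ and the surrogate $\log\det(X+\varepsilon I)$ of [5] for every $\varepsilon>0$.

## 5 Infeasible local minimizers at higher orders

Fix $d\ge3$, and put $k=2d$ and $m=4d$. We first construct a pseudo-expectation whose low-degree moments are rigid. We then add many variables equal to one, so that those moments govern the largest eigenvalue.

### 5.1 The matching functional

We work on the complete graph with $m+1$ vertices. For edges $a,b$, write $a\sim b$ if they are distinct and share a vertex. Let
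$$\mathcal Y:=\Big\{y\ \Big|\ \sum_{e\ni v}y_e=1\text{ for every vertex }v\Big\},$$
and let $\mathcal P_j$ be the space of polynomial functions of degree at most $j$ on $\mathcal Y$. Put
$$\mathcal C_j:=\sum_{a\sim b}y_ay_b\,\mathcal P_{j-2},\qquad\beta_e:=y_e-y_e^2\in\mathcal C_2.$$
Modulo $\mathcal C_j$, the space $\mathcal P_j$ is spanned by the monomials $y_F$ of matchings $F$ with $|F|\le j$. A function is *$U$-symmetric* if it is invariant under all vertex permutations that fix the vertex set $U$ pointwise.

The functional in the next lemma and its positivity are due to Potechin [12, Theorem 1.2 and Example 3.4]. Reductions like (i) appear in [3]. We include a proof because we also need uniqueness.

**Lemma 2.** (i) *Every $U$-symmetric $h\in\mathcal P_j$ equals, modulo $\mathcal C_j$, a linear combination of monomials $y_F$, where $F$ is a matching inside $U$ and $|F|\le j$.*

(ii) *We have $\mathcal P_k=\mathbb R\oplus\mathcal C_k$. The projection $E:\mathcal P_k\to\mathbb R$ satisfies $E(h^2)\ge0$ for all $h\in\mathcal P_d$.*

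*Proof.* If a matching $F'$ with $|F'|<j$ does not cover $v$, then
$$y_{F'}\equiv\sum_{v'\ne v\text{ uncovered}}y_{F'\cup\{vv'\}}\pmod{\mathcal C_j}.\tag{10}$$

**(i)** It suffices to treat the average of $y_F$ over the permutations fixing $U$. Suppose that $F$ has an edge $vv''$ with $v''\notin U$, and apply (10) to $F'=F\setminus\{vv''\}$. The terms with $v'\notin U$ have the same average as $y_F$. The remaining terms, and $y_{F'}$, involve fewer vertices outside $U$. The claim follows by induction.

**(ii)** Suppose that $|F|=k-1$, so that $F$ leaves three vertices uncovered. By (10), $y_{F\cup\{e\}}\equiv\frac12y_F$ for each of the three edges $e$ on those vertices. Hence the class of a $k$-edge matching is unchanged when its uncovered vertex is exchanged with any other vertex. These exchanges connect all such matchings. Together with (10), this gives $\dim(\mathcal P_k/\mathcal C_k)\le1$.

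Assign the value $[m(m-2)\cdots(m-2j+2)]^{-1}$ to each monomial supported on a matching of $j$ edges, and zero to all other monomials. This assignment respects the equations of $\mathcal Y$ up to degree $k$, vanishes on $\mathcal C_k$, and takes the value one at $1$. It proves the direct sum and equals $E$.

Suppose that the matrix $[E(y_Fy_{F'})]_{|F|,|F'|\le d}$ has a negative eigenvalue. Projecting a suitable basis vector onto that eigenspace gives a $U$-symmetric $h\in\mathcal P_d$ with $|U|\le k$ and $E(h^2)<0$. By (i), we may take $h$ to be a polynomial in the edges inside $U$.

Let $\mathcal M$ be the set of matchings that cover $U$ and whose edges all meet $U$. For a matching $F$ inside $U$, repeated use of (10) gives $y_F\equiv\sum_{F\subseteq F'\in\mathcal M}y_{F'}$ modulo $\mathcal C_k$. Hence $E(h^2)=\sum_{F'\in\mathcal M}E(y_{F'})\,h(\mathbf 1_{F'})^2\ge0$, a contradiction. ∎

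### 5.2 A balanced encoding and its error bounds

Introduce a binary variable $x_i$ for each pair $i=(v,\sigma)$, where $v$ is a vertex and $\sigma$ assigns signs with sum zero to the $m$ edges at $v$. Let $\nu$ be the number of these variables, and put $\ell_i(y):=\sum_{e\ni v}\sigma_ey_e$. The map $\ell$ is a bijection from $\mathcal Y$ onto a linear subspace of $\mathbb R^\nu$. On $\mathcal Y$,
$$1-\ell_i^2=4\sum_{\sigma_a=1,\ \sigma_b=-1}y_ay_b\in\mathcal C_2.\tag{11}$$
Thus $L_*(h):=E(h\circ\ell)$ is a well-defined pseudo-expectation of order $d$.

Let $\Pi$ be the orthogonal projector onto $\ell(\mathcal Y)$, and define $y=y(x)\in\mathcal Y$ by $\ell(y)=\Pi x$. In this way we regard members of $\mathcal P_j$ as members of $\mathcal R_j$. Define
$$g:=x-\Pi x,\qquad\Lambda:=|g|^2+\sum_e\beta_e^2,\qquad\gamma^2:=L(|g|^2),\qquad\delta^2:=L(\Lambda),$$
$$q_j:=\sum_{|T|=j}L_*(x_T)x_T,\qquad c_j:=L_*(q_j)=\sum_{|T|=j}L_*(x_T)^2.$$
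Note that $L_*(\Lambda)=0$, and that $q_1=0$ because every $\sigma$ has sum zero. The following estimates are proved in Appendix A.

**Proposition 3.** *There are $\mu_2,\mu_3>0$ such that every pseudo-expectation $L$ of order $d$ on $\{-1,1\}^\nu$ satisfies the following.*

(i) *The difference $L(h)-L_*(h)$ is $O(\delta)$ for $h\in\mathcal R_{2d}$, is $O(\delta^2)$ for $h\in\mathcal R_2$, and is $O(\gamma+\delta^2)$ for $h\in\mathcal R_3$.*

(ii) *For $2\le j\le d$, we have $\|q_j-c_j\|_L=O(\delta)$ and $L(q_j)-c_j=O(\delta^2)$.*

(iii) *$L(q_2)-c_2=-\mu_2\gamma^2$ and $L(q_3)-c_3=-\mu_3\delta^2+O(\gamma\delta)$.*

Put
$$\eta_j(L):=\sum_{|T|=j}L(x_T)^2=c_j+2(L(q_j)-c_j)+\sum_{|T|=j}(L-L_*)(x_T)^2.$$
Proposition 3 gives
$$\begin{aligned}\eta_1&=O(\delta^4),&\eta_2&\le c_2-2\mu_2\gamma^2+O(\delta^4),\\ \eta_3&\le c_3-\mu_3\delta^2+O(\gamma^2+\delta^4),\quad&\eta_j&\le c_j+O(\delta^2)\quad(4\le j\le d).\end{aligned}\tag{12}$$

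### 5.3 The local minimizer

Add binary variables $w_1,\dots,w_t$, so that $N=\nu+t$. Extend $L_*$ by setting all of them equal to one, and let $X_*\in\Omega_d$ be the resulting moment matrix.

**Theorem 2.** *For every $d\ge3$ and all sufficiently large $N$, the matrix $X_*$ is a strict local minimizer of $\pi$ on $\Omega_d$. It does not belong to $\mathcal F$, and $\|X_*\|/p=1-O(1/N)$.*

*Proof.* All implied constants in this proof are independent of $t$. Put $w_0:=1$. Let $\mathcal H_i$ consist of the sets $H\subseteq\{0,\dots,t\}$ with $|H|\le i$ and $|H|\equiv i\pmod2$. The rows of a moment matrix are indexed, without repetition, by $x_Tw_H$ with $|T|=j\le d$ and $H\in\mathcal H_{d-j}$. Define
$$n_j:=|\mathcal H_{d-j}|=\Theta(t^{d-j}),\qquad\lambda:=\sum_{j=0}^dn_jc_j.$$
Taking $u=1$ in (5) gives $\|X_*\|\ge\lambda\ge n_0=p-O(t^{d-1})$. Also $X_*\notin\mathcal F$, since $L_*(x_i)=0$. It remains to show that $\|X(L)\|<\lambda$ for all $X(L)\ne X_*$ near $X_*$.

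Let $u$ attain the maximum in (5). For $H\in\mathcal H_d$, put $D_H:=1-L(uw_H)^2$. Let $D^{(i)}$ be the mean of $D_H$ over $|H|=i$, and write $D:=D^{(d)}$. The rows with $T=\emptyset$ contribute at most $n_0-\binom{t+1}dD$ to (5).

The sine of the angle between two lines is a metric. If $H\triangle H'=\{s,s'\}$, the squared sine between $w_H$ and $w_{H'}$ is $1-L(w_sw_{s'})^2$. Using sets of size $d$, we see that the mean of this quantity over $s\ne s'$ is at most $4D$. Using sets of sizes $i$ and $i-2$ then gives $D^{(i-2)}\le2D^{(i)}+8D$. Hence every $D^{(i)}$ is $O(D)$.

For $0\le s\le t$, define $L_s(h):=L(h(w_sx))$. This is a pseudo-expectation of order $d$ in $x$, because $w_s^dh(w_sx)$ has degree at most $d$ whenever $h$ does. Let $\gamma_s$ and $\delta_s$ be its residuals.

Fix $j\ge1$, $H\in\mathcal H_{d-j}$ and $s$. Put $H'=H$ if $j$ is even and $H'=H\triangle\{s\}$ if $j$ is odd. Then $H'\in\mathcal H_d$, and $x_Tw_H=w_{H'}(w_sx)_T$ for $|T|=j$. Write $u=\alpha w_{H'}+u^\perp$ with $u^\perp$ orthogonal to $w_{H'}$, so that $\|u^\perp\|_L^2=D_{H'}$. We have
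$$L(ux_Tw_H)=\alpha L_s(x_T)+L(u^\perp x_Tw_H).$$
Let $\widetilde q:=\sum_{|T|=j}L_s(x_T)x_T$. Squaring, summing over $T$ and using the orthogonality, we obtain
$$\sum_{|T|=j}L(ux_Tw_H)^2\le\eta_j(L_s)+2\sqrt{D_{H'}}\,\|\widetilde q-c_j\|_{L_s}+O(D_{H'}).\tag{13}$$
By Proposition 3, $\|\widetilde q-c_j\|_{L_s}$ is $O(\delta_s^2)$ for $j=1$ and $O(\delta_s)$ for $j\ge2$.

Average (13) over $s$, denoting this average by a bar, and sum over $H$ and $j$. For uniform $(H,s)$, the set $H'$ is uniform among sets of its size, so the mean of $D_{H'}$ is $O(D)$. With (12), this yields
$$\begin{aligned}\|X(L)\|-\lambda\le{}&-\tbinom{t+1}dD+O(t^{d-1})\big(D+\overline{\delta^4}\big)+O(t^{d-2})\big(D\,\overline{\delta^2}\big)^{1/2}\\&-\big(2\mu_2n_2-O(n_3)\big)\overline{\gamma^2}-\big(\mu_3n_3-O(t^{d-4})\big)\overline{\delta^2}.\end{aligned}$$
The square-root term is at most $\frac14\binom{t+1}dD+O(t^{d-4})\overline{\delta^2}$. For all large $t$, therefore,
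$$\|X(L)\|-\lambda\le-\tfrac12\tbinom{t+1}dD-\tfrac12\mu_3n_3\,\overline{\delta^2}+O(t^{d-1})\,\overline{\delta^4}.\tag{14}$$

Fix such a $t$. Each $\delta_s$ tends to zero as $X(L)\to X_*$. Near $X_*$, the right side of (14) is thus negative unless $D=0$ and all $\delta_s$ vanish. In that case $L(w_s)^2=1$, and proximity to $X_*$ gives $L(w_s)=1$. Hence $\|1-w_s\|_L=0$ for every $s$, and Lemma 1 shows that $L$ is determined by $L_0$. Since $\delta_0=0$, Proposition 3(i) gives $X(L)=X_*$. ∎

## 6 Consequences for the relaxation approach

For linear $f$, the majorization-minimization step of [13, Algorithm B], applied on $\Omega_d$, is
$$X^{l+1}\in\mathop{\arg\min}_{X\in\Omega_d}\Big\{f(X)-\rho_l\,z_l^{\mathbb T}Xz_l+\tfrac{\tau_l}2\|X-Y^l\|_F^2\Big\}.\tag{15}$$
Here $z_l$ is a unit leading eigenvector of $X^l$, $\tau_l\ge0$, and $Y^l$ is extrapolated from $X^l$ and $X^{l-1}$. In the setting of Theorem 2, we now add $\sum_s(1-w_s)^2$ to $\Lambda$.

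**Corollary 1.** *Let $d\ge2$, and let $N$ and $X_*$ be as in Theorem 1 or Theorem 2.*

(i) *For every continuous $f$, problem (4) has a local minimizer outside $\mathcal F$ for all sufficiently large $\rho$.*

(ii) *Let $\vartheta=-\Lambda$, which has degree at most four, and let $f(X(L))=L(\Lambda)$. Then $X_*$ is the unique minimizer of $f$ on $\Omega_d$, and it is a strict local minimizer of (4) for every $\rho\ge0$. The iteration (15) with $X^{-1}=X^0=X_*$ is constant for every choice of $\rho_l\ge0$.*

(iii) *If $d=2$, the conclusions of (ii) hold for an open set of linear objectives. For each of them, $X_*$ is the only stationary point of (4) when $\rho$ is small.*

*Proof.* **(i)** Choose a closed ball about $X_*$ that misses $\mathcal F$ and in which $X_*$ is the unique minimizer of $\pi$ on $\Omega_d$. On the part of $\Omega_d$ in its boundary sphere, $\pi-\pi(X_*)$ has a positive lower bound. For large $\rho$, the minimum of $f+\rho\pi$ over the part of $\Omega_d$ in the ball is therefore attained off the sphere.

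**(ii)** Uniqueness follows from Propositions 2 and 3, and strict local minimality then follows from Theorems 1 and 2. For a unit leading eigenvector $z$ of $X_*$, we have $z^{\mathbb T}Xz\le\|X\|\le z^{\mathbb T}X_*z$ near $X_*$. By convexity of $\Omega_d$, the matrix $X_*$ maximizes $z^{\mathbb T}Xz$ on all of $\Omega_d$. So it minimizes each term in (15), and it is the only minimizer of the first.

**(iii)** By (8), every linear $f$ close to the one in (ii) satisfies $f(X)-f(X_*)\ge c\|X-X_*\|_F$ on $\Omega_2$ for some $c>0$. The proof of (ii) therefore applies. If $X$ is stationary, then for some subgradient $W$ of $\|\cdot\|$ at $X$,
$$0\le\langle\nabla f+\rho(I-W),X_*-X\rangle\le(\rho-c)\|X-X_*\|_F,$$
since $\|W\|_F\le1$. Hence $X=X_*$ when $\rho<c$. ∎

**Remark 2.** **(a)** The starting point in (ii) is the solution of the convex relaxation, which is the choice discussed after Theorem 2 of [13]. In case (iii) the starting point is irrelevant, provided that the first penalty factor is small and its subproblem is solved to stationarity.

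**(b)** If $X$ is a local minimizer of (4), then by continuity every factor $R$ with $R^{\mathbb T}R=X$ is a local minimizer of the factorized problem. In particular, the example for $d=2$ persists under factorization of any width at least 40.

The error bounds also show that the Laurent–Poljak theorem fails for the higher relaxations of the cut polytope.

**Corollary 2.** *For every $d\ge3$ there is an $N$ for which the projection of $\Omega_d$ onto the moments of degree at most two has a vertex that is not a cut matrix.*

*Proof.* Add to $x\in\{-1,1\}^\nu$ a binary variable $x'_e$ for each edge, and extend $L_*$ by $x'_e=2y_e-1$. Put $g'_e:=x'_e-2y_e+1$ and $\epsilon^2:=L(|g|^2+|g'|^2)$. The first identity in (6) gives $4\beta_e=g'_e(x'_e+2y_e-1)$, so $\delta=O(\epsilon)$. The second gives
$$g'_e=-2r_e+\tfrac12(g'_e)^2(3x'_e-g'_e),$$
where $r_e$ is defined in Step 2 of Appendix A. That step and Lemma 1 imply $L(g'_eh)=O(\epsilon^2)$ for every affine function $h$ of $(x,x')$.

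By Proposition 3(i), all moments of degree at most two are then within $O(\epsilon^2)$ of those of $L_*$. Thus the linear function $\epsilon^2$ has a sharp minimizer on the projection, and this minimizer is a vertex. It is not a cut matrix, since $L_*(x_i)=0$. ∎

## 7 Conclusions

The penalty $\langle I,X\rangle-\|X\|$ is globally exact on every moment relaxation of a UBPP. It is free of infeasible local minimizers in all dimensions if and only if the order is one. At every higher order, increasing the penalty factor cannot guarantee that a local method reaches feasibility. At order two, the Frobenius and log-det penalties fail in the same way, while the first-moment penalty of Proposition 1(ii) is safe at every order.

Our results concern the worst case and do not say how often these points are met in practice, for instance in moment solvers such as [8] combined with a rank penalty. We have not determined the smallest dimension in which they occur.

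## Appendix A: The proof of Proposition 3

Vertex permutations permute the variables $x_i$ and preserve $\Lambda$, so they preserve negligibility. We repeatedly use the following *averaging argument*. Suppose that a $U$-symmetric function is written as $\sum_{a\sim b}y_ay_bh_{ab}$. Averaging over the permutations that fix $U$ makes each $h_{ab}$ a $(U\cup a\cup b)$-symmetric function, to which Lemma 2(i) applies. The same argument works for other invariant families of generators.

**Step 1: the first-order bound.** Let $\mathcal J_j:=\sum_i(1-\ell_i^2)\mathcal P_{j-2}$. Fix a vertex $v$. Averaging (11) over all $\sigma$ at $v$ shows that the sum of $y_ay_b$ over pairs of edges at $v$ lies in $\mathcal J_2$.

Next fix two edges $a,b$ at $v$ and average over those $\sigma$ with $\sigma_a=1$ and $\sigma_b=-1$. Two other edges have opposite signs with probability $\theta=\frac{m-2}{2(m-3)}$. Since $\beta_a=\sum_{c\ni v,\,c\ne a}y_ay_c$, we obtain $\theta y_ay_b-(\theta-\frac12)(\beta_a+\beta_b)\in\mathcal J_2$. Therefore
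$$\sum_{a\ni v}\beta_a\in\mathcal J_2,\qquad(m-2)y_ay_b-\beta_a-\beta_b\in\mathcal J_2\quad(a\sim b).\tag{A.1}$$
In particular, $\mathcal C_j=\mathcal J_j+\sum_e\beta_e\mathcal P_{j-2}$.

By (6), members of $\mathcal J_2$ have norm $O(\gamma)$, so members of $\mathcal C_2$ have norm $O(\delta)$. By Lemma 1, $L$ is $O(\gamma)$ on $\mathcal J_k$ and $O(\delta)$ on $\mathcal C_k$, and $\mathcal C_2\mathcal C_{k-2}$ is negligible. For a polynomial $h$ of degree $j\le k$,
$$h(x)-h(\Pi x)\in\sum_ig_i\mathcal R_{j-1},\qquad h(\Pi x)-L_*(h)\in\mathcal C_k.\tag{A.2}$$
This proves the first bound in (i).

**Step 2: rigidity of the encoding.** Call $y_ay_by_c$ a *trio* if the edges $a,b,c$ are pairwise adjacent. It is a *claw* if they share a vertex and a *triangle* otherwise. Every trio satisfies
$$y_ay_by_c=(y_ay_b)(y_ay_c)+\beta_a(y_by_c).\tag{A.3}$$
Since $k\ge6$, a trio times a member of $\mathcal R_2$ is negligible.

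Let $\mathcal W$ be spanned by the claws and the spaces $g_i^2\mathcal R_1$, so that $\mathcal W\mathcal R_2$ is negligible. Put $\psi(\zeta):=3\zeta^2-2\zeta^3$ and $r_e:=y_e-\psi(y_e)$. We claim that
$$g_i\in\mathcal W,\qquad r_e\in\mathcal W.\tag{A.4}$$

Let $S$ be a set of edges at $v$. Since $\psi(\zeta)=\zeta^3+3\zeta^2(1-\zeta)$, the function $\psi(\sum_{e\in S}y_e)$ is the sum of $y_ay_by_c$ over the ordered triples of edges at $v$ with at least two entries in $S$. A triple with a repeated edge $e$ occurs exactly when $e\in S$. Hence $\psi(\sum_Sy_e)\equiv\sum_S\psi(y_e)$ modulo claws.

Apply this to the set of all edges at $v$, and then to $S=\{e\mid\sigma_e=1\}$ for $i=(v,\sigma)$. Since $\frac12(3\ell_i-\ell_i^3)=2\psi(\sum_Sy_e)-1$, identity (6) gives
$$\sum_{e\ni v}\psi(y_e)\equiv1,\qquad x_i\equiv\sum_{e\ni v}\sigma_e\psi(y_e)\pmod{\mathcal W}.$$
By the first congruence, the orthogonal projection $\widetilde y$ of $(\psi(y_e))_e$ onto $\mathcal Y$ satisfies $\widetilde y_e\equiv\psi(y_e)$. By the second, $x\equiv\ell(\widetilde y)$. Applying the affine maps $x\mapsto g$ and $x\mapsto y$ gives $g\equiv0$ and $y\equiv\widetilde y$. This proves (A.4).

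**Step 3: every $U$-symmetric $h\in\mathcal C_k$ with $|U|\le4$ is negligible.** Let $\mathcal N$ be the negligible space, and let $\mathcal T$ be the span of trios times members of $\mathcal P_{k-3}$. For $a\sim b$, the function $\chi:=y_ay_b(1-y_a-y_b)$ is a sum of claws, and
$$y_ar_b=y_a^2y_b+\chi-2y_ay_b\beta_b,\qquad y_ay_b=y_a^2y_b+y_ay_b^2+\chi.$$
With (A.4), these identities give
$$y_a^2y_b\,\mathcal P_2\subseteq\mathcal N+\mathcal T,\qquad y_ay_b\,\mathcal P_2\subseteq\mathcal N+\mathcal T.\tag{A.5}$$

By the averaging argument, $h$ is, modulo $\mathcal N$, a combination of terms $y_ay_by_F$ with $F$ a matching inside $U\cup a\cup b$. This set has at most seven vertices, so $|F|\le3$. The case $|F|\le2$ is covered by (A.5). If $|F|=3$, then $F$ covers at least two of the three vertices of $a\cup b$, and one of the following holds.

- $F$ contains $a$ or $b$. Then (A.5) applies.
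- An edge of $F$ forms a trio with $a$ and $b$. Then the term lies in $\mathcal T$.
- $F$ contains distinct edges $c\sim a$ and $c'\sim b$. Then the term lies in $\mathcal C_2\mathcal C_{k-2}$.

Thus $h\in\mathcal N+\mathcal T$. Now apply the averaging argument to the part in $\mathcal T$. Modulo $\mathcal N$, we are left with terms $y_ay_by_cy_F$, where $y_ay_by_c$ is a trio and $F$ is a matching inside $U\cup a\cup b\cup c$ with $|F|\le k-3$.

If an edge $e\in F$ touches the trio, it is adjacent to one of its edges, say $a$. The term then has the factor $(y_ey_a)(y_by_c)$ and is negligible. Otherwise $F$ lies inside $U$, so $|F|\le2$, and the term is negligible by (A.3). This proves the claim of Step 3.

Apply the claim to $y_e-E(y_e)$ and $y_ey_{e'}-E(y_ey_{e'})$. Together with (A.2) and (A.4), it proves the bound in (i) for $\mathcal R_2$.

**Step 4: the third moments.** Put $\xi_e:=y_e-1/m$ and $\omega_{ab}:=\beta_a\xi_b$. We first show that all edges $a,c$ satisfy
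$$\omega_{ac}-\omega_{ca}\in\mathcal J_3,\qquad m\beta_a\beta_c-2(m-2)\omega_{ac}\in\mathcal J_4.\tag{A.6}$$

Work modulo $\mathcal J_3$. For $a\sim b$, multiplying the second relation in (A.1) by $1-y_a$ gives
$$(m-2)\omega_{ab}+\omega_{ba}+\omega_{aa}\equiv\tfrac1m\beta_a+\tfrac{m-1}m\beta_b.\tag{A.7}$$
Summing over the edges $a\ne b$ at an endpoint $v$ of $b$ yields
$$m\,\omega_{bb}+(m-2)\beta_b\equiv\tau:=\sum_{a\ni v}\omega_{aa}.\tag{A.8}$$
This holds at both ends of every edge, so the class of $\tau$ does not depend on $v$. Eliminating $\omega_{aa}$ from (A.7) and then exchanging $a$ and $b$, we get
$$\omega_{ab}\equiv\omega_{ba}\equiv\frac{\beta_a+\beta_b}m-\frac{\tau}{m(m-1)}.\tag{A.9}$$

If $a$ and $c$ are disjoint, choose $b$ adjacent to both. By (A.1),
$$(\beta_a+\beta_b)y_c\equiv(m-2)y_ay_by_c\equiv(\beta_b+\beta_c)y_a.$$
Substituting (A.9) gives $\omega_{ac}\equiv\omega_{ca}$. This proves the first part of (A.6).

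For the second part, the first relation in (A.1) gives
$$m\beta_c\equiv\sum_{b\ni v}\xi_b^2+(m-2)\xi_c-m\xi_c^2\pmod{\mathcal J_2}.$$
Multiply by $\beta_a$, and use the first part of (A.6) and then (A.8). Modulo $\mathcal J_4$,
$$m\beta_a\beta_c\equiv\xi_a\big[\tau+(m-2)\beta_c-m\,\omega_{cc}\big]\equiv2(m-2)\omega_{ac}.$$

Step 3 shows that $\beta_e$ is negligible. Together with the second part of (A.6), this gives $\beta_e\mathcal P_3\subseteq\mathcal N+\mathcal J_k$.

Now let $h\in\mathcal C_k$ be $U$-symmetric with $|U|\le6$. Apply the averaging argument to the generators $\beta_e$. Modulo $\mathcal N+\mathcal J_k$, the function $h$ is a combination of terms $\beta_e\prod_{c\in F}\xi_c$, where $F$ is a matching inside $U\cup e$. Only the case $|F|=4$ remains, and then $F$ covers $U\cup e$.

Write $F=\{e_1,\dots,e_4\}$, where $e_1$ meets or equals $e$. By (A.6), we may replace $\beta_e\xi_{e_4}$ with $\beta_{e_4}\xi_e$. Since $\xi_e\xi_{e_1}\in\mathcal P_1+\mathcal C_2$, the resulting term lies in $\beta_{e_4}\mathcal P_3+\mathcal N$. Hence $L(h)=O(\gamma+\delta^2)$. Applying this to $y_ay_by_c-E(y_ay_by_c)$ for arbitrary edges $a,b,c$, and using (A.2), completes the proof of (i).

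**Step 5: the polynomials $q_j$.** For $x,x'$ in the cube, $\sum_{|T|=j}x_Tx'_T$ is a polynomial of degree $j$ in $\langle x,x'\rangle$, namely a Krawtchouk polynomial. Apply $L_*$ in the variable $x'$, and use $\langle x,\ell(y')\rangle=\langle\Pi x,\ell(y')\rangle$. This shows that $q_j$ is a fully symmetric member of $\mathcal P_j$. By Lemma 2(i), $q_j-c_j\in\mathcal C_j$. Part (ii) now follows from Steps 1 and 3.

Every fully symmetric member of $\mathcal C_2$ is a multiple of $\sum_{a\sim b}y_ay_b$. By (11), this sum is a positive multiple of $\sum_i(1-\ell_i^2)=|g|^2$. Thus $q_2=c_2-\mu_2|g|^2$ for some $\mu_2$. We have $c_2>0$, because $L_*(x_{v,\sigma}x_{v,-\sigma})=-1$. Since $q_2$ has mean zero on the cube, $\mu_2>0$.

By the averaging argument, $q_3-c_3$ is a combination of $\sum_{a\sim b}y_ay_b$, $\sum_{a\sim b}y_a^2y_b$ and the sum of all triangles. Using $\chi$ from Step 3, it is therefore a combination of $|g|^2$, the sum of all claws and the sum of all triangles.

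By (A.3) and (A.1), each of the last two sums is, modulo $\mathcal J_2\mathcal C_2$, a combination of $\sum_a\beta_a^2$ and $\sum_{a\sim b}\beta_a\beta_b$. Also $\sum_{b\sim a}\beta_b\equiv-2\beta_a$ modulo $\mathcal J_2$. Since $L$ is $O(\gamma\delta)$ on $\mathcal J_2\mathcal C_2$ and $\gamma\le\delta$, there is a constant $\mu_3$ with
$$L(q_3)-c_3=-\mu_3\delta^2+O(\gamma\delta).$$

To find its sign, take $L(h)=L_*(h(-x))$. Then $\gamma=0$ and $L(q_3)=-c_3$, so $\mu_3\delta^2=2c_3$. Since $4\mid m$, there are sign vectors $\sigma,\sigma'$ of sum zero whose entrywise product $\sigma\sigma'$ also has sum zero. For these, $L_*(x_{v,\sigma}x_{v,\sigma'}x_{v,\sigma\sigma'})=1$. Hence $c_3>0$ and $\mu_3>0$, which proves (iii). ∎
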